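\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\E}{{\bf E}\,}
\newcommand{\Prb}{{\bf Pr}}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\C}{{\bf C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\onu}{\overline\nu}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Explicit lattice Edgeworth bounds of every order,\\ and the sign of the tilt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give explicit error bounds, at every order and every point, for the Edgeworth
expansion of the distribution function of an IID lattice sum with enough moments.
At the mean, given five moments, our one-term bound has the optimal order $n^{-3/2}$,
improving the order $1/n$ obtained by Buhler, Gamst, Graham and Hales.
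For bounded asymmetric summands we show that the expansion of the tilt always has a
nonzero term. We also find the worst-case order of the number of rolls needed for the
sign of the tilt to settle, for fair integer dice of mean $0$ and span $1$ whose first
nonzero odd moment has a given order.
\end{abstract}

Let $X$ be a nonconstant random variable of mean $0$ that is supported on a lattice
$a+b\Z$. The largest possible $b$ is the {\em span} of $X$, and $a$ is then a
{\em shift}. Dividing by $b$ reduces everything to span $1$. Write $X[n]$ for a sum of
$n$ independent copies of $X$, and put
\[
p_x=\Prb(X=x),\quad \sigma^2=\E X^2,\quad \nu_j=\E (X/\sigma)^j,\quad \onu_j=\E|X/\sigma|^j .
\]
The {\em values} of $X$ are the $x$ with $p_x>0$. The {\em tilt} of $X[n]$ is
\[
T_n=\Prb(X[n]>0)-\Prb(X[n]<0).
\]
If $X$ is the difference of two dice with equal means, its sign tells which die is
favored over $n$ rolls; see \cite{BGH}.

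For bounded $X$ of span $1$, the main theorem of Buhler, Gamst, Graham and Hales
\cite[Theorem 17]{BGGH} bounds the error in the one-term Edgeworth approximation to
$\Prb(X[n]<0)$. This gives an explicit bound for $T_n-L_0(\{na\})/\sqrt{2\pi n}$, where
braces denote the fractional part and
\[
L_0(0)=-\frac{\nu_3}{3},\qquad L_0(\theta)=\frac{1-2\theta}{\sigma}-\frac{\nu_3}{3}\quad(0<\theta<1).
\]
Their bound has order $1/n$. It therefore cannot certify the sign of $T_n$ until $n$ is
at least of order $L_0^{-2}$, and it cannot do so at all if $L_0=0$. They leave that case open,
and ask about higher orders, more general variables, and points other than the mean.

Our main result, Theorem~\ref{thm:main}, makes these three extensions, and
Theorem~\ref{thm:one} is a one-term version at the mean with much smaller constants.
Here is what we prove about the tilt. The coefficients $L_j$ are defined in (\ref{eq:L}).

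\begin{theorem}\label{thm:tilt}
Let $X$ have mean $0$, span $1$ and shift $a$. If $k\ge1$ and $\onu_{2k+3}<\infty$, then for all $n\ge1$
\[
T_n=\frac1{\sqrt{2\pi n}}\sum_{j=0}^{k-1}\frac{L_j(\{na\})}{n^j}+E,\qquad
|E|\le \frac{C_k\,\onu_{2k+3}}{n^{k+1/2}}+\eps_n .
\]
Here $C_1=4.3$, $C_k=\frac32\sqrt{2k+1}\;3^{2k+1}\Gamma(k+\frac12)$ for $k\ge2$, and
$\eps_n$ is an explicit quantity that decays exponentially in $n$ for fixed $X$ and $k$.

If $X$ is bounded and not symmetric, and $D$ is the distance between its extreme values,
then for each $\theta\in[0,1)$ there is a $j<8D^2$ with $L_j(\theta)\ne0$.
\end{theorem}

A symmetric $X$ has $T_n=0$ for all $n$, so no bounded case is left over.
The bounds are strong enough to show how late the limiting sign can appear.
An {\em $(N,M)$-die} has $N$ equally likely faces, labeled by integers of absolute value
at most the integer $M$, which sum to $0$ and are not all $0$. Labels may repeat. If its span is $b$, then
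its coefficients $L_j$ are those of $X/b$.

\begin{theorem}\label{thm:dice}
Let $X$ be an $(N,M)$-die.
\begin{enumerate}
\item[(a)] If $n\ge NM^2(40M+3\log N)$ and the coefficient $L_0$ belonging to $n$ is
nonzero, then $T_n$ has the sign of $L_0$.
\item[(b)] Suppose that $X$ has span $1$ and that its first nonzero odd moment is
$\nu_{2k+3}$, where $k\ge0$. Then $T_n$ has the sign of $(-1)^{k+1}\nu_{2k+3}$ from some
least index $n_0(X)$ on, and
\[
n_0(X)=O_k\bigl(NM^2(M^{2k+1}+\log N)\bigr).
\]
\item[(c)] For all $N$ and $M$ larger than a constant depending on $k$, some die as in
(b) attains this bound, up to a factor depending only on $k$.
\end{enumerate}
\end{theorem}

By comparison, $L_0^{-2}$ has order $N^2M^6$ for one of the families of dice used to prove (c) with $k=0$.

The expansion itself is due to Esseen \cite{Esseen}, and Osipov \cite{Osipov} estimated
its remainder. Janson \cite{Janson} proved a version that is uniform over a class of
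distributions, with unspecified constants, and observed that alternate terms vanish at an
integer mean. So the powers of $n$ in Theorem~\ref{thm:tilt} are classical.
Explicit remainders in the central limit theorem have been studied by Senatov
\cite{Senatov} and, for the first-order expansion without lattice correction, by
Derumigny, Girard and Guyonvarch \cite{DGG}. For the distribution function of a general
lattice sum, the best explicit bound we know of is that of \cite{BGGH}.
Our contributions are the explicit bounds beyond it, the nonvanishing statement, and
Theorem~\ref{thm:dice}.

Section~1 collects estimates for characteristic functions. Section~2 proves the error
bounds. Section~3 proves the two theorems above and reworks two examples from \cite{BGGH}.

\section{Preliminaries}

Unless we say otherwise, $X$ has mean $0$, span $1$, shift $a$ and $\onu_3<\infty$.
It need not be bounded.

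\subsection{The characteristic function}

Let $f(t)=\E e^{itX}$ be the characteristic function (CF) and let $g(t)=f(t/\sigma)$.
Given $n\ge1$ and a real number $x$, put
\[
\theta=\{na-x\sigma\sqrt n\},\qquad \beta=\frac{1/2-\theta}{\sigma},\qquad
W(z)=e^{\beta z}\,\frac{z/(2\sigma)}{\sinh(z/(2\sigma))}.
\]
For bounded $X$ and $x=0$ the following formula is \cite[Theorem 2]{BGGH}.

\begin{lemma}\label{lem:inv}
We have $\Prb(X[n]<x\sigma\sqrt n)=1/2-I_0$, where
\[
I_0=\frac1\pi\int_0^{\pi\sigma}\im\bigl(e^{-ix\sqrt n\,t}\,W(it)\,g(t)^n\bigr)\frac{dt}{t}.
\]
\end{lemma}

\begin{proof}
Integration of the Dirichlet kernel gives
\begin{equation}\label{eq:dir}
\sgn u=\frac1\pi\int_0^\pi\frac{\sin ut}{\sin(t/2)}\,dt\qquad(u\in\tfrac12+\Z),
\end{equation}
and the integrand is bounded by $2|u|$. The variable $u=X[n]-x\sigma\sqrt n+\sigma\beta$
lies in $\frac12+\Z$, and is negative exactly when $X[n]<x\sigma\sqrt n$.
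Take expectations and replace $t$ by $t/\sigma$.
\end{proof}

For $0<s\le\pi\sigma$, the part of $I_0$ with $t>s$ is bounded by the {\em tail integral}
\[
J_n(s)=\frac1{2\pi}\int_{s/\sigma}^{\pi}\frac{|f(t)|^n}{\sin(t/2)}\,dt .
\]

\subsection{Moments and span}

The inequality $\onu_3\ge1/(2\sigma)$ below is due to von Mises \cite{Mises}.

\begin{lemma}\label{lem:mom}
The sequence $\onu_j^{1/(j-2)}$, $j\ge3$, is nondecreasing. Also $\onu_3\ge1$ and
$\onu_3\ge1/(2\sigma)\ge|\beta|$.
\end{lemma}

\begin{proof}
The first claim is Lyapunov's inequality for the probability measure with masses
$x^2p_x/\sigma^2$, and $\onu_3\ge\nu_2^{3/2}=1$. After possibly negating $X$, assume that
$0\le a\le1/2$, and put $c=a(1/2-a)$. The function $|x|^3-x^2/2+cx$ is nonnegative on
$a+\Z$. Indeed, for $x\ge0$ it equals $x(x-a)(x+a-1/2)$, and for $x\le a-1$ we have
$|x|(|x|-1/2)\ge(1-a)(1/2-a)\ge c$. Taking expectations gives $\E|X|^3\ge\sigma^2/2$.
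\end{proof}

\subsection{Bounding the CF}

Fix a finite set $S$ of values whose differences have greatest common divisor $1$. Define
\[
m=\min_{x\in S}p_x,\qquad \gamma=\sigma^{-2}\min_{c\in\R}\sum_{x\in S}p_x(x-c)^2,
\]
\[
\Lambda=\max\left(\frac{(y-z)^2}{p_x}+\frac{(z-x)^2}{p_y}+\frac{(x-y)^2}{p_z}\right),\qquad
\eta=\left(\frac{\Lambda}{2\pi^2}+\frac1{3m}\right)^{-1},
\]
where the maximum is over distinct $x,y,z\in S$. If $|S|=2$, put $\eta=\infty$.
For bounded $X$ we normally let $S$ contain all the values. Then $\Lambda\le2D^2/m$, and
$D\ge2$ if $|S|\ge3$, so that
\begin{equation}\label{eq:eta}
\gamma=1,\qquad \eta\ge5m/D^2 .
\end{equation}
Like the bounds in \cite{Benedicks} and \cite[Theorem 7]{BGGH}, the next one comes from
integer relations among the values. Unlike them, it treats the central peak of $|f|$
separately from the others.

\begin{theorem}\label{thm:CF}
If $0\le t\le\pi$, then $1-|f(t)|\ge\min(\gamma\sigma^2t^2/5,\ \eta)$.
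\end{theorem}

\begin{proof}
Write $f(t)=|f(t)|e^{i\phi}$, and choose integers $j_x$ so that
$\vartheta_x=tx-\phi-2\pi j_x$ lies in $[-\pi,\pi]$. Then
\[
\delta:=1-|f(t)|=\sum_xp_x(1-\cos\vartheta_x).
\]
Put $V=\sum_{x\in S}p_x\vartheta_x^2$. Suppose first that the points $(x,j_x)$, $x\in S$,
lie on a line. By the choice of $S$ its slope $l$ is an integer. Hence
$V\ge\gamma\sigma^2(t-2\pi l)^2\ge\gamma\sigma^2t^2$, and $\delta\ge2V/\pi^2\ge V/5$.

Otherwise there are distinct $x,y,z\in S$ for which the integer
$\Delta=(y-z)j_x+(z-x)j_y+(x-y)j_z$ is nonzero. The same combination of
$\vartheta_x,\vartheta_y,\vartheta_z$ equals $-2\pi\Delta$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:V}
V\ge4\pi^2\Delta^2/\Lambda .
\end{equation}
The function $1/\sin^2u-1/u^2$ increases on $(0,\pi/2]$ to $1-4/\pi^2<2/3$. Taking
$u=|\vartheta|/2$ yields
$1-\cos\vartheta\ge\frac12\vartheta^2\bigl(1-\frac13(1-\cos\vartheta)\bigr)$ for
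$|\vartheta|\le\pi$. Since $1-\cos\vartheta_x\le\delta/m$ on $S$, we get
$\delta\ge\frac12V(1-\delta/(3m))$, that is,
\begin{equation}\label{eq:delta}
\delta\ge\left(\frac2V+\frac1{3m}\right)^{-1}.
\end{equation}
By (\ref{eq:V}) this is at least $\eta$.
\end{proof}

\begin{cor}\label{cor:J}
For $0<s\le\pi\sigma$,
\[
J_n(s)\le\frac12\int_s^\infty e^{-\gamma nt^2/5}\,\frac{dt}t+\frac{\log(4\sigma/s)}{\pi}\,e^{-n\eta},
\]
and the first term is at most $5e^{-\gamma ns^2/5}/(4\gamma ns^2)$.
\end{cor}

\begin{proof}
We have $|f(t)|^n\le e^{-\gamma n\sigma^2t^2/5}+e^{-n\eta}$. For the first summand use
$\sin(t/2)\ge t/\pi$. For the second use
\begin{equation}\label{eq:log}
\frac1{2\pi}\int_{s/\sigma}^\pi\frac{dt}{\sin(t/2)}=\frac1\pi\log\cot\frac{s}{4\sigma}\le\frac1\pi\log\frac{4\sigma}s .
\end{equation}
The last claim follows from $1/t\le t/s^2$ for $t\ge s$.
\end{proof}

\subsection{Facts about integrals and Taylor polynomials}

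With the convention $(-1)!!=1$, and for $\re c>0$, we will use
\begin{equation}\label{eq:gauss}
\frac1\pi\int_0^\infty t^{2k}e^{-ct^2/2}dt=\frac{(2k-1)!!}{\sqrt{2\pi}\,c^{k+1/2}},\qquad
\int_0^\infty t^{K}e^{-t^2/4}\,\frac{dt}t=2^{K-1}\Gamma(K/2).
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $F$ be holomorphic with $|F|\le C$ on the closed disc $|z|\le s$, and let $P$ be its
Taylor polynomial of order $K-1$. Then $(1+\sqrt K)\,C\,|z/s|^K$ bounds $|F(z)-P(z)|$ for
$|z|\le s$, and bounds $|P(z)|$ for $|z|\ge s$.
\end{lemma}

\begin{proof}
If $P=\sum a_jz^j$, then $\sum|a_j|s^j\le\sqrt K\,C$ by Parseval and Cauchy--Schwarz.
This proves the second claim. The first follows from the maximum principle for $(F-P)/z^K$.
\end{proof}

\section{Main Theorem}

We first define the terms of the expansion and then estimate the error in three steps.
The theorem is stated once these are done.

\subsection{The coefficients}

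Let $\kappa_j$ be the cumulants of $X/\sigma$. Define a formal series $q$ and even
polynomials $P_j$ by
\begin{gather*}
q(z)=\frac2{z^2}\log\sum_{j\ge0}\frac{\nu_jz^j}{j!}=1+\frac{\kappa_3z}3+\frac{\kappa_4z^2}{12}+\frac{\kappa_5z^3}{60}+\cdots,\\
W(z)\,e^{-\tau^2q(z)/2}=e^{-\tau^2/2}\sum_{j\ge0}P_j(\tau)z^j .
\end{gather*}
Only moments of order at most $j+2$ enter $P_j$. Put
\[
A_j(x)=-\frac1\pi\int_0^\infty\im\bigl(e^{-ix\tau}(i\tau)^j\bigr)P_j(\tau)\,e^{-\tau^2/2}\,\frac{d\tau}\tau .
\]
These depend on $n$ only through $\theta$. Since $W$ is the generating function of the
Bernoulli polynomials at $1-\theta$, in the variable $z/\sigma$, they are the terms of Esseen's expansion,
collected by powers of $n$ and made left-continuous. For example, with $\Phi$ the standard
normal distribution function,
\[
A_0(x)=\Phi(x)-\tfrac12,\qquad A_1(x)=-\Phi'(x)\bigl(\beta+\nu_3(x^2-1)/6\bigr).
\]
At $x=0$ the integrand vanishes for even $j$. For odd $j$, (\ref{eq:gauss}) gives
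\begin{equation}\label{eq:ell}
A_{2k+1}(0)=-\frac{\ell_k}{\sqrt{2\pi}},\qquad
\ell_k=(-1)^k(2k-1)!!\;[z^{2k+1}]\,W(z)\,q(z)^{-k-1/2},
\end{equation}
where $[z^j]$ extracts a coefficient. Thus $\ell_0=\beta-\nu_3/6$ and
\begin{equation}\label{eq:ell1}
\ell_1=\frac{\kappa_5}{40}-\frac{5\kappa_3\kappa_4}{48}+\frac{35\kappa_3^3}{432}
+\beta\Bigl(\frac{\kappa_4}8-\frac{5\kappa_3^2}{24}\Bigr)+\frac{\kappa_3\beta^2}4-\frac{\beta^3}6+\frac{2\beta-\kappa_3}{48\sigma^2}.
\end{equation}

\subsection{Proof outline}

Fix an integer $K\ge1$ and a finite number $B\ge\onu_{K+2}^{1/K}$. By Lemma~\ref{lem:mom},
\begin{equation}\label{eq:B}
B\ge1,\qquad |\beta|\le\frac1{2\sigma}\le B,\qquad \onu_j\le B^{j-2}\quad(2\le j\le K+2).
\end{equation}
Set
\[
s=\frac2{3B},\qquad G(z)=\sum_{j=0}^{K+1}\frac{\nu_jz^j}{j!},\qquad
\mathcal R=\Gamma(K/2)\left(\frac{3B}{\sqrt n}\right)^K .
\]
Note that $s<\pi\sigma$. Let $I_1$ be the part of $I_0$ with $t\le s$, so that
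$|I_0-I_1|\le J_n(s)$. Let $I_2$ be $I_1$ with $G(it)$ in place of $g(t)$, and let
$I_3=-\sum_{j<K}A_j(x)n^{-j/2}$. We bound $I_1-I_2$ and $I_2-I_3$ by multiples of
$\mathcal R$. For the latter we hold $\tau=t\sqrt n$ fixed and expand in $n^{-1/2}$, as
Cram\'er did \cite{Cramer}. Lemma~\ref{lem:taylor} then handles all orders at once.

\subsection{Bounding the logarithm}

\begin{lemma}\label{lem:q}
On $|z|\le s$ the function $\tilde q(z)=2z^{-2}\log G(z)$ is holomorphic,
$|\tilde q(z)-1|\le1/2$, and $|W(z)|\le2.11$. If $0\le t\le s$, then $|W(it)|\le1.08$.
\end{lemma}

\begin{proof}
Let $y=e^{2/3}-5/3<0.282$, so that $-\log(1-y)<1/3$. Summing (\ref{eq:B}) over $j$ gives,
on the disc,
\[
|G-1|\le B^{-2}y,\qquad |G-1-z^2/2|\le B^{-2}(y-2/9).
\]
So the series for the logarithm converges, and since $B\ge1$,
\[
|\log G-(G-1)|\le B^{-2}\bigl(-\log(1-y)-y\bigr).
\]
Therefore $|\log G-z^2/2|\le B^{-2}/9=s^2/4$. This gives $|\tilde q-1|\le1/2$ on the
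boundary circle, and hence inside it. Finally $|e^{\beta z}|\le e^{2/3}<1.95$, and for
$|\zeta|\le2/3$ the product formula for the sine gives
$|\zeta/\sinh\zeta|\le|\zeta|/\sin|\zeta|<1.08$.
\end{proof}

\subsection{Eliminating $g$}

\begin{lemma}\label{lem:12}
$|I_1-I_2|\le0.07\,\mathcal R$.
\end{lemma}

\begin{proof}
Let $0\le t\le s$. Taylor's theorem gives $|g(t)-G(it)|\le B^Kt^{K+2}/(K+2)!$ and
$|g(t)|\le1-t^2/2+Bt^3/6\le e^{-t^2/4}$. Lemma~\ref{lem:q} gives $|G(it)|\le e^{-t^2/4}$.
Since $1.08\,e^{t^2/4}\le1.08\,e^{1/9}<1.21$, it follows that
\[
|W(it)|\,|g(t)^n-G(it)^n|\le1.21\,\frac{nB^Kt^{K+2}}{(K+2)!}\,e^{-nt^2/4}.
\]
By (\ref{eq:gauss}), the integral of this against $dt/(\pi t)$ is at most
\[
\frac{1.21\,K}{\pi(K+2)!}\,\Gamma(K/2)\left(\frac{2B}{\sqrt n}\right)^K\le0.07\,\mathcal R. \qedhere
\]
\end{proof}

\subsection{Expanding and extending to the half line}

\begin{lemma}\label{lem:23}
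$|I_2-I_3|\le0.68\sqrt K\,\mathcal R$.
\end{lemma}

\begin{proof}
Put $F_\tau(z)=W(z)e^{-\tau^2\tilde q(z)/2}$. The substitution $\tau=t\sqrt n$ gives
\[
I_2=\frac1\pi\int_0^{s\sqrt n}\im\bigl(e^{-ix\tau}F_\tau(i\tau/\sqrt n)\bigr)\frac{d\tau}\tau .
\]
The series $\tilde q$ and $q$ agree through degree $K-1$. Hence $I_3$ is obtained from this
integral by replacing $F_\tau$ with its Taylor polynomial of order $K-1$ and the upper
limit with $\infty$. By Lemma~\ref{lem:q}, $|F_\tau|\le2.11\,e^{-\tau^2/4}$ on $|z|\le s$.
The two parts of Lemma~\ref{lem:taylor} now give
\[
|I_2-I_3|\le\frac{2.11(1+\sqrt K)}\pi\int_0^\infty\Bigl(\frac\tau{s\sqrt n}\Bigr)^Ke^{-\tau^2/4}\,\frac{d\tau}\tau
=\frac{2.11(1+\sqrt K)}{2\pi}\,\mathcal R. \qedhere
\]
\end{proof}

\subsection{Finishing the proof}

\begin{theorem}\label{thm:main}
Let $X$ have mean $0$ and span $1$, let $K\ge1$ be an integer, and suppose that
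$\onu_{K+2}\le B^K<\infty$ with $B>0$. For every $n\ge1$ and every real $x$,
\[
\left|\Prb(X[n]<x\sigma\sqrt n)-\frac12-\sum_{j=0}^{K-1}\frac{A_j(x)}{n^{j/2}}\right|
\le\frac{c_KB^K}{n^{K/2}}+J_n\Bigl(\frac2{3B}\Bigr),
\]
where $c_K=\frac34\sqrt K\;3^K\,\Gamma(K/2)$ and $J_n$ is bounded in Corollary~\ref{cor:J}.
If $x=0$ and $K=2k+1$, the sum equals $-(2\pi n)^{-1/2}\sum_{j<k}\ell_jn^{-j}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:inv} the left side is $|I_0-I_3|$. Add $J_n(s)$ to the bounds in
Lemmas~\ref{lem:12} and~\ref{lem:23}. The last sentence is (\ref{eq:ell}).
\end{proof}

No lower bound on $n$ is required, so the order may grow with $n$.

\begin{cor}
Suppose that $|X|\le M$ and $\lambda:=n\sigma^2/(9M^2)\ge1$. For $K=2\lfloor\lambda\rfloor$
the error in Theorem~\ref{thm:main} is at most $8e^{-\lambda}+J_n(2\sigma/(3M))$.
\end{cor}

\begin{proof}
Take $B=M/\sigma$ and $l=\lfloor\lambda\rfloor$. From $l!\le e\,l^{l+1/2}e^{-l}$ we get
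$\frac34\sqrt{2l}\,(l-1)!\,\lambda^{-l}\le\frac34\sqrt2\,e^{1-l}<8e^{-\lambda}$.
\end{proof}

\noindent{\bf Remark.}
Suppose that two adjacent lattice points each have probability at least $c\sigma^2$.
Taking them as $S$ gives $\gamma\ge c/2$ and $\eta=\infty$. Take $B^K=\onu_{K+2}$ and insert the factor
$(t/s)^K\ge1$ in the integral of Corollary~\ref{cor:J}. The whole error is then
$O_{K,c}(\onu_{K+2}n^{-K/2})$ for every $n$. Janson \cite[Theorem 3.2 and Remark 3.4]{Janson}
proved this for $\sigma\sqrt n\ge\log n$, and asked in his Remark~3.6 whether that condition
is needed. For the expansion collected by powers of $n$, it is not.

\subsection{One term at the mean}

The case $x=0$, $K=3$ is the setting of \cite{BGGH}. Here it pays to estimate the modulus
and the argument of $g$ separately.

\begin{theorem}\label{thm:one}
Let $X$ have mean $0$, span $1$ and $\onu_5<\infty$. For $n\ge1$ put
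$\beta=(1/2-\{na\})/\sigma$, $\rho=|\beta|+5|\nu_3|/6$, and
\[
Q=\frac{3\onu_5}{40}+\rho\left(1.58+0.17\,\nu_4+\frac{0.057}{\sigma^2}+\frac{\rho^2}4\right),\qquad
H_n=\frac{2\nu_4}{5n}\,e^{-n/(3\nu_4)}+J_n(\nu_4^{-1/2}).
\]
Then $Q\le5.3\,\onu_5$ and
\[
\left|\Prb(X[n]<0)-\frac12+\frac{\beta-\nu_3/6}{\sqrt{2\pi n}}\right|\le\frac{Q}{\sqrt{2\pi}\,n^{3/2}}+H_n .
\]
\end{theorem}

\begin{proof}
The bound on $Q$ follows from (\ref{eq:B}) with $B^3=\onu_5$, since $\rho\le11B/6$.
Now let $s=\nu_4^{-1/2}$ and $0\le t\le s$. By Lemma~\ref{lem:mom}, each of $t$,
$\onu_3t$ and $t/(2\sigma)$ is at most $1$. Write $g(t)=u+iv$ and
$y=t^2/2-\nu_4t^4/24$, so that $11t^2/24\le y\le1/2$. Taylor's theorem gives
\[
\frac12\le1-\frac{t^2}2\le u\le1-y,\qquad |v|\le\frac{t^2}6,\qquad
\Bigl|v+\frac{\nu_3t^3}6\Bigr|\le\frac{\onu_5t^5}{120}.
\]

For the modulus, $|g|\le u+v^2\le1-y+y^2/3\le e^{-y}$, while
$\log|g|\ge\log(1-t^2/2)\ge-t^2/2-t^4/5$. Since $\nu_4\ge1$, these imply
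\[
|g|^n\le e^{-11nt^2/24},\qquad
\bigl||g|^n-e^{-nt^2/2}\bigr|\le\frac{\nu_4+4}{24}\,nt^4e^{-11nt^2/24}.
\]
For the argument $\phi=\arctan(v/u)$, put $d=\nu_3t^3/6$. Then
$|\phi+\arctan(d/u)|\le\onu_5t^5/60$, and $\arctan(|d|/u)-|d|$ lies between $-|d|^3/3$ and
$|d|t^2$. Since $|d|\le t^2/6$, we obtain
\[
|\phi+\nu_3t^3/6|\le(\onu_5/60+|\nu_3|/6)\,t^5\le(\onu_5/60+\rho/5)\,t^5 .
\]
Also $1\le|W(it)|\le1+t^2/(20\sigma^2)\le6/5$, because $\zeta/\sin\zeta$ is even with nonnegative
Taylor coefficients and $1/\sin1<6/5$.

The integrand of $I_0$, against $dt/(\pi t)$, is $|W(it)|\,|g|^n\sin(\beta t+n\phi)$.
Put $\omega=\beta t-n\nu_3t^3/6$. Replace the sine by $\omega$, then $|W|$ by $1$, and then
$|g|^n$ by $e^{-nt^2/2}$. On $[0,s]$ the total change is at most $e^{-11nt^2/24}$ times
\begin{equation}\label{eq:change}
\frac65\left(\Bigl(\frac{\onu_5}{60}+\frac\rho5\Bigr)nt^5+\frac{|\omega|^3}6\right)
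+\frac{|\omega|t^2}{20\sigma^2}+\frac{\nu_4+4}{24}\,|\omega|nt^4 .
\end{equation}
Write $\langle F\rangle=\sqrt{2\pi}\,n^{3/2}\int_0^\infty F(t)e^{-11nt^2/24}\,dt/(\pi t)$.
By (\ref{eq:gauss}), $\langle n^{j-1}t^{2j+1}\rangle=(2j-1)!!\,(12/11)^{j+1/2}$. For
$j=1,2,3,4$ this is at most $1.14$, $3.73$, $20.4$, $156$, and so at most $\frac54\cdot5^{j-1}$. Hence
\[
\langle nt^5\rangle\le3.73,\quad \langle|\omega|^3\rangle\le\tfrac54\rho^3,\quad
\langle|\omega|t^2\rangle\le1.14\rho,\quad \langle|\omega|nt^4\rangle\le4.08\rho,
\]
and the bracket of (\ref{eq:change}) is at most $Q$.

Finally, $\int_0^\infty\omega e^{-nt^2/2}dt/(\pi t)=(\beta-\nu_3/6)/\sqrt{2\pi n}$.
Let $\xi=ns^2$. Since $|\beta|,|\nu_3|\le1/s$, integration by parts bounds the part of this
integral with $t>s$ by
\[
\frac{7+\xi}{6\pi\xi}\,e^{-\xi/2}\le\frac2{5\xi}\,e^{-\xi/3}.
\]
Adding $J_n(s)$ for the rest of $I_0$ completes the proof.
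\end{proof}

The order $n^{-3/2}$ cannot be improved. By Theorem~\ref{thm:main} with $K=5$ it is the
exact order for $X=\pm1/2$ and even $n$, where (\ref{eq:ell1}) gives $\ell_1=-1/4$.

\section{Tilt}

\subsection{Observations}

Negating $X$ replaces $q(z)$ by $q(-z)$. At $x=0$ it negates $\beta$ if
$\theta=\{na\}\ne0$, and fixes $\beta$ if $\theta=0$. None of the error bounds changes.
So the coefficients of the tilt, $L_k=\ell_k(X)-\ell_k(-X)$, are
\begin{equation}\label{eq:L}
L_k(\theta)=(-1)^k(2k-1)!!\;[z^{2k+1}]\,W^*(z)\,q(z)^{-k-1/2},
\end{equation}
where $W^*=2W$ for $0<\theta<1$, and $W^*(z)=W(z)+W(-z)$ for $\theta=0$.
If $\onu_{2k+3}\le B^{2k+1}$, then Theorem~\ref{thm:main} for $X$ and $-X$ gives
\begin{equation}\label{eq:T}
\left|T_n-\frac1{\sqrt{2\pi n}}\sum_{j<k}\frac{L_j}{n^j}\right|
\le\frac{2c_{2k+1}B^{2k+1}}{n^{k+1/2}}+2J_n\Bigl(\frac2{3B}\Bigr).
\end{equation}
With $B^{2k+1}=\onu_{2k+3}$ and Corollary~\ref{cor:J}, this proves the first part of
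Theorem~\ref{thm:tilt} for $k\ge2$. For $k=1$ use Theorem~\ref{thm:one}, with
$\eps_n=2H_n$ and $10.6/\sqrt{2\pi}<4.3$. That theorem also shows that $T_n$ has the sign of $L_0$ whenever
\begin{equation}\label{eq:crit}
\frac Qn+\sqrt{2\pi n}\,H_n<\frac{|L_0|}2 .
\end{equation}

\subsection{Vanishing coefficients}

In this subsection $X$ is bounded. The next two theorems prove the second part of
Theorem~\ref{thm:tilt}.

\begin{theorem}\label{thm:odd}
Let $\theta\in\{0,1/2\}$ and suppose that $X$ is not symmetric. Then $X$ has a first
nonzero odd moment $\nu_{2k+3}$, with $k<D$. Moreover $L_j=0$ for $j<k$, and
\begin{equation}\label{eq:first}
L_k=(-1)^{k+1}\,\frac{2\,(2k+1)!!}{(2k+3)!}\;\nu_{2k+3}.
\end{equation}
\end{theorem}

\begin{proof}
We have $\E X^{2j+1}=\sum_{y>0}(p_y-p_{-y})y^{2j+1}$, and the number of nonzero terms is
between $1$ and $D+1$. By Vandermonde's determinant these sums cannot vanish for all
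$0\le j\le D$. The odd part of $q$ begins with $2\nu_{2k+3}z^{2k+1}/(2k+3)!$, and $W^*$ is
even with $W^*(0)=2$. Now apply (\ref{eq:L}).
\end{proof}

For other $\theta$ the lattice terms can cancel the moment terms, and we need a global
argument. Let $\psi(z)=\log\E e^{zX/\sigma}$, and make the usual saddlepoint substitution
\cite{Daniels}
\[
w=z\sqrt{q(z)},\qquad \psi=w^2/2 .
\]
On $\R$ the function $\psi$ has $\psi''>0$ and tends to infinity at both ends. Since
$ww'=\psi'$ and $w'(0)=1$, the map $w$ is an increasing real-analytic diffeomorphism of $\R$.
Call its inverse $z(w)$. For any power series $F$,
\begin{equation}\label{eq:res}
[z^{2k+1}]\,F(z)\,q(z)^{-k-1/2}=[w^{2k}]\,\frac{F(z(w))\,z'(w)}{z(w)},
\end{equation}
because both sides are the residue at $0$ of $F(z)w^{-2k-1}dz/z$. This lets us study the
coefficients on the real axis. Larsen \cite{Larsen} uses a related passage to real
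arguments for the return probabilities of a random walk.

\begin{theorem}\label{thm:nonzero}
If $\theta\notin\{0,1/2\}$, then $L_k(\theta)\ne0$ for some $k<8D^2$.
\end{theorem}

\begin{proof}
Put
\[
h(z)=\frac{W^*(z)}z=\frac{e^{\beta z}}{\sigma\sinh(z/(2\sigma))},\qquad \Omega(w)=h(z(w))\,z'(w).
\]
The function $\Omega$ has a simple pole at $0$ and is real-analytic elsewhere on $\R$.
If every $L_k$ vanished, then by (\ref{eq:res}) $\Omega$ would be odd near $0$, and hence on
all of $\R\setminus\{0\}$. But $0<|\beta|<1/(2\sigma)$, so $h$ is integrable at both ends. Since
$z(-\eps)/z(\eps)\to-1$,
\[
\lim_{\eps\to0}\int_{|w|>\eps}\Omega(w)\,dw=\int_0^\infty\bigl(h(z)+h(-z)\bigr)dz
=\int_0^\infty\frac{2\sinh\beta z}{\sigma\sinh(z/(2\sigma))}\,dz\ne0 .
\]
So there is a least $k$ with $L_k\ne0$. It remains to bound it.

Let $\partial=d/d\psi=w^{-1}d/dw$, and define
\[
R=h/\psi'=\Omega/w,\qquad R_1=R/\partial R,\qquad R_2=\partial R_1 .
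\]
Say that a power series in $w$ has {\em type $k$} if its constant term is nonzero and its
first nonzero term of odd degree has degree $2k+1$. By (\ref{eq:res}), $F=w^2R$ has type $k$.
So, in turn, do $wF'/F-2$, its reciprocal $F_1=R_1/w^2$, and $R_2=2F_1+wF_1'$.
Let $v(w)=w\sqrt{F_1(w)/F_1(0)}$, and define $w^*$ near $0$ by $v(w^*)=-v(w)$.
Then $w^*=-w+O(w^{2k+2})$. Consequently
\begin{equation}\label{eq:contact}
R_1(w)=R_1(w^*),\qquad R_2(w)-R_2(w^*)\ \mbox{ has a zero of exact order }2k+1 .
\end{equation}

Next we show that $R_1$ and $R_2$ are rational in $u=e^{z/\sigma}$, even if $\theta$ is irrational.
Let $x_0$ be the least value, $\Pi(u)=\E u^{X-x_0}$, and $\Pi_1=x_0\Pi+u\Pi'$. These
polynomials have degree at most $D$, and $\Pi_1(1)=\E X=0$. We have
\[
\partial=\frac{u\Pi}{\Pi_1}\,\frac d{du},\qquad R=\frac{2u^{1-\theta}\,\Pi}{(u-1)\Pi_1},
\]
and therefore
\[
\frac{\partial R}R=\frac\Pi{\Pi_1}\left(1-\theta+\frac{u\Pi'}\Pi-\frac u{u-1}-\frac{u\Pi_1'}{\Pi_1}\right)=\frac{\Pi_2}{\Pi_1^2}
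\]
for a polynomial $\Pi_2$ of degree at most $2D$. Thus $R_1=\Pi_1^2/\Pi_2$ and
$R_2=u\Pi(2\Pi_1'\Pi_2-\Pi_1\Pi_2')/\Pi_2^2$ are nonconstant rational functions of $u$, of
degrees at most $2D$ and $4D$.

Let $u^*=u(w^*)$, and consider the subfield $\C(u,u^*)$ of $\C((w))$. By the equality in
(\ref{eq:contact}), it has degree at most $2D$ over each of $\C(u)$ and $\C(u^*)$.
On its compact Riemann surface, each of $R_2(u)$ and $R_2(u^*)$ therefore has at most $8D^2$
poles, counted with multiplicity. Their difference is not identically zero, so it has at
most $16D^2$ zeros. Order of vanishing in $w$ is the valuation at a point of this surface,
with local parameter $u-1$. Hence $2k+1\le16D^2$.
\end{proof}

If $L_k$ is the first nonzero coefficient belonging to $n$, and $|X|\le M$, then
(\ref{eq:T}) with $k+1$ in place of $k$ shows that $T_n$ has the sign of $L_k$ whenever
\begin{equation}\label{eq:crit2}
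\frac{c_{2k+3}(M/\sigma)^{2k+3}}n+n^{k+1/2}J_n\Bigl(\frac{2\sigma}{3M}\Bigr)<\frac{|L_k|}{2\sqrt{2\pi}} .
\end{equation}
When the probabilities are rational, so are $a$ and all $\sigma^{2k+1}L_k(\{na\})$, and only
finitely many $\theta$ occur. We conclude:

\begin{cor}
For every bounded lattice variable with mean $0$ and rational probabilities, the sequence
$\sgn T_n$ is eventually periodic, and the whole sequence can be found by a finite computation.
\end{cor}

\subsection{Tilt for fair dice}

Now $X$ is an $(N,M)$-die with span $b$. Here $\sigma$ denotes the standard deviation of
$X$ itself, so $2/N\le\sigma^2\le M^2$. We apply the earlier results to $X/b$.
Put $y=n/(NM^2)$. By (\ref{eq:eta}), $\gamma=1$ and $n\eta\ge5y/4$.

\begin{proof}[Proof of Theorem~\ref{thm:dice}(a)]
The number $b\theta$ is an integer, and so $3N\sigma^3L_0$ is a nonzero integer.
Since $\onu_5\le(M/\sigma)^3$ and $n\ge40NM^3$, we get $2Q/n\le0.795\,|L_0|$.

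The die is not symmetric, so $M\ge2$. Also $\nu_4\le N$ and $\sigma^2\nu_4\le M^2$.
Hence $n/(5\nu_4)\ge0.8y$, and Corollary~\ref{cor:J} gives $H_n\le Me^{-0.8y}$.
Using $\sqrt y\le e^{0.3y}$ and $y\ge40M+3\log N$, we find that
\[
\frac{2\sqrt{2\pi n}\,H_n}{|L_0|}\le16N^{3/2}M^5e^{-y/2}\le16M^5e^{-20M}<0.2 .
\]
So (\ref{eq:crit}) holds.
\end{proof}

For the rest of the proof of Theorem~\ref{thm:dice}, $b=1$, $\theta=0$ and $r=2k+3$.
Implied constants depend only on $k$. From $\sigma^2\ge2/N$ and Corollary~\ref{cor:J},
\begin{equation}\label{eq:Jdie}
J_n\bigl(2\sigma/(3M)\bigr)\le Me^{-y/6}\qquad(y\ge6).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dice}(b)]
Since $N\,\E X^r$ is a nonzero integer, (\ref{eq:first}) gives $|L_k|\gg1/(N\sigma^r)$.
The two terms on the left of (\ref{eq:crit2}), divided by $|L_k|$, are therefore
$O(M^{2k+1}/y)$ and $O\bigl((NM)^{O(1)}y^{k+1/2}e^{-y/6}\bigr)$. Both are as small as required once $y$
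exceeds a large multiple of $M^{2k+1}+\log N$.
\end{proof}

\subsection{Slow dice}

We prove Theorem~\ref{thm:dice}(c) with two families of dice. For odd $r\ge3$, let $\mathcal A_r$
be the multiset of $2^r$ faces that contains $(-1)^{r-j}j$ with multiplicity $\binom rj$,
for $0\le j\le r$. For odd $l$, its $l$th power sum is the $r$th finite difference of $x^l$ at $0$.
This is $0$ for $l<r$ and $r!$ for $l=r$. The multiset contains $0$ and $1$, so any die
that includes it has span $1$.

\begin{lemma}\label{lem:slow1}
For large $N$ and $M$, some die as in Theorem~\ref{thm:dice}(b) has $n_0\gg NM^r$.
\end{lemma}

\begin{proof}
Use the faces of $\mathcal A_r$, the faces of $\mathcal A_{r+2}$ multiplied by
$\lfloor M/(r+2)\rfloor$, and $N-5\cdot2^r$ zeros. Then $B=M/\sigma\asymp\sqrt N$, the odd
moments of order less than $r$ vanish, and
\[
0<\nu_r\asymp N^{k+1/2}M^{-r},\qquad 0<\nu_{r+2}\asymp N^{k+3/2}.
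\]
Give $\nu_j$ weight $j-2$ and $1/\sigma$ weight $1$. By (\ref{eq:L}), $L_{k+1}$ is a
polynomial in these quantities whose monomials have weight at most $r$. Each monomial
contains an odd moment, since $W^*$ is even. The term in $\nu_{r+2}$ is given by
(\ref{eq:first}) with $k+1$ in place of $k$. Every other nonzero monomial contains $\nu_r$,
and is $O(B^2\nu_r)$ by (\ref{eq:B}). So for large $M$ we have
$|L_{k+1}|\asymp N^{k+3/2}$, and the signs of $L_k$ and $L_{k+1}$ are opposite.

Let $n=\lfloor cNM^r\rfloor$, where $c>0$ is a constant so small that
$n|L_k|\le|L_{k+1}|/2$. Then $y\asymp M^{r-2}$. By (\ref{eq:T}) and (\ref{eq:Jdie}),
\[
\sqrt{2\pi}\,n^{k+3/2}\,T_n=nL_k+L_{k+1}+O\bigl(N^{k+5/2}/n+n^{k+3/2}Me^{-y/6}\bigr).
\]
The error is $o(N^{k+3/2})$ as $M\to\infty$, uniformly in $N$. Thus $T_n$ has the sign of
$L_{k+1}$, and $n_0>n$.
\end{proof}

\begin{lemma}\label{lem:slow2}
There is a constant $C=C(k)\ge1$ such that, for large $M$ and $\log N\ge CM^{r-2}$, some die as in
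Theorem~\ref{thm:dice}(b) has $n_0\gg NM^2\log N$.
\end{lemma}

\begin{proof}
Start with $\mathcal A_r$, and add one more $0$ if $N$ is odd. Let $\chi$ be the CF of the
uniform distribution on these faces, and let $\eps\asymp1/N$ be their number divided by $N$.
Label half of the remaining faces $M$ and half $-M$. The first nonzero odd moment has order $r$, and
\[
f(t)=(1-\eps)\cos Mt+\eps\chi(t),\qquad T_n=\frac1\pi\int_0^\pi\im\bigl(f(t)^n\bigr)\cot(t/2)\,dt .
\]
The second formula comes from averaging (\ref{eq:dir}) over $u=X[n]\pm\frac12$.

Put $t_j=\pi j/M$ and $d_j=1-(-1)^j\chi(t_j)$. The function $1-\re\chi$ is positive on
$(0,\pi]$ and asymptotic to a multiple of $t^2$ at $0$. The function $1+\re\chi$ is bounded
away from $0$, because of the face $0$. Also $|\im\chi(t)|\asymp t^r$ near $0$. So for large $M$,
\[
\re d_2\asymp M^{-2},\qquad |\im d_2|\asymp M^{-r},\qquad \re d_j\ge2\re d_2\quad(1\le j\le M,\ j\ne2).
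\]
Let $\lambda=n\eps$, and consider those $n$ for which
\begin{equation}\label{eq:range}
\tfrac1{10}\log N\le\lambda\re d_2\le\tfrac15\log N .
\end{equation}
They satisfy $n\asymp NM^2\log N$. Both $M$ and $\lambda$ are bounded by powers of
$\log N$, and we write $\tilde O$ for a bound that ignores such powers.

We have $|f(t)|\le1-(1-\eps)(1-|\cos Mt|)$. Hence the $t$ at distance more than
$(\log N)/\sqrt n$ from all of $t_0,\dots,t_M$ contribute $O(1/N)$ to $T_n$. So do the remaining $t$
near $t_0=0$, since $|\im(f^n)|\le n|\im f|=O(\lambda t^3)$. If $t=t_j+\delta$ with $j\ge1$ and
$|\delta|\le(\log N)/\sqrt n$, then
\[
(-1)^jf(t)=1-\eps d_j-M^2\delta^2/2+\tilde O(N^{-3/2}),
\]
and therefore
\[
f(t)^n\cot(t/2)=(-1)^{jn}e^{-\lambda d_j}e^{-nM^2\delta^2/2}\cot(t_j/2)+\tilde O(N^{-1/2}).
\]
Integrating, and noting that $\cot(t_M/2)=0$, we get
\begin{align*}
M\sqrt{\pi n/2}\;T_n&=\sum_{j=1}^{M-1}(-1)^{jn}\cot(t_j/2)\,\im e^{-\lambda d_j}+\tilde O(N^{-1/2})\\
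&=-e^{-\lambda\re d_2}\Bigl(\cot(\pi/M)\sin(\lambda\im d_2)+\tilde O(N^{-1/10})\Bigr).
\end{align*}
As $n$ runs through (\ref{eq:range}), the angle $\lambda\im d_2$ moves in steps of size
$O(1/N)$ across an interval of length $\asymp M^{2-r}\log N$. For large $C$ this length
exceeds $2\pi$. So $T_n$ takes both signs in the range (\ref{eq:range}).
\end{proof}

Part (c) follows from Lemma~\ref{lem:slow1} if $\log N<CM^{2k+1}$, and from
Lemma~\ref{lem:slow2} otherwise.

\subsection{Examples}

The hardest example in \cite{BGGH} is the variable $Y$ with values $-8,0,9$ and
probabilities $1/2,1/18,4/9$. It has $\sigma^2=68$, $\nu_3=1/\sigma$, $\nu_4=73/68$ and
$\onu_5<1.12$. So $Q<0.38$, $L_0<0$ and $|L_0|/2>0.0202$.

To bound the tail we return to the proof of Theorem~\ref{thm:CF}. Here $m=1/18$,
$\Lambda=5508$, and we may take $\Delta=9j_{-8}-17j_0+8j_9$. Put $V_1=4\pi^2/5508$.
If $V\ge4V_1$, as happens whenever $|\Delta|\ge2$, then (\ref{eq:delta}) gives $\delta\ge1/76$.
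If $|\Delta|=1$, then $(j_{-8}-j_0,\,j_9-j_0)=\pm(1,-1)+l(-8,9)$ for an integer $l$.
The variance of $tY-2\pi j_Y$ is then least at $t=2\pi l\mp4\pi/17$, where it is at least $V_1$
by the argument for (\ref{eq:V}). Hence $V\ge V_1+68(t-4\pi/17)^2$.
If also $V<4V_1$, it follows that $|t-4\pi/17|<0.018$, that $\sin(t/2)>0.352$, and that
\[
\delta\ge\frac V{2+6V}\ge\frac1{285.1}+30\,(t-4\pi/17)^2 .
\]
For $n\ge860$, the case $\Delta=0$ and the first term of $H_n$ together contribute less
than $10^{-6}$ to the left side of (\ref{eq:crit}). By (\ref{eq:log}) and a Gaussian integral,
that side is at most
\[
\frac{0.38}n+0.367\,e^{-n/285.1}+1.13\sqrt{2\pi n}\,e^{-n/76}+10^{-6}<0.0195 .
\]
Thus $T_n<0$ for all $n\ge860$. The true threshold, as computed in \cite{BGGH}, is $761$.

Next let $U$ be the difference of the fair dice with faces $2,6,7$ and $1,5,9$.
Its variance is $46/3$, and $\E U^3=-6$, $\E U^4=502$, $\E|U|^5=3140$. So $Q<0.67$,
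$L_0=0.0333\ldots$, and the tail integral starts beyond $t=0.174$. On $[0.174,1.39]$ the CF
of the second die has modulus $|1+2\cos4t|/3<0.85$. On $[1.39,\pi]$ the CF of the first has
modulus less than $0.865$, by Theorem~\ref{thm:CF} with $\Lambda=126$ and $m=1/3$.
So $J_n\le0.865^n$ by (\ref{eq:log}). For $n\ge60$ the left side of (\ref{eq:crit}) is
less than $0.015$, and hence $T_n>0$.

The table compares these thresholds with those in the final table of \cite{BGGH}, whose
rows we match by the value of $L_0$.
\[
\begin{array}{crrrr}
 & L_0 & \mbox{\cite{BGGH}, direct} & \mbox{\cite{BGGH}, refined} & \mbox{here}\\ \hline
Y & -0.0404 & 182{,}024 & 1206 & 860\\
U & 0.0333 & 4591 & 1407 & 60
\end{array}
\]

Finally, the die with faces $-1,-1,-1,-1,4$ shows that the cancellation treated in
Theorem~\ref{thm:nonzero} does occur. After division by the span it has $\sigma=2/5$,
$\kappa_3=3/2$, $\kappa_4=1/4$ and $\kappa_5=-69/8$. For $n\equiv3\pmod5$ we have
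$\theta=2/5$ and $\beta=1/4$, so $L_0=0$. By (\ref{eq:ell1}), $L_1=-2/5$, and the tilt is
eventually negative in this class.

\medskip
Three comments concern the limits of these results.

\begin{enumerate}
\item The growth of $c_K$ is necessary, up to an exponential factor, for infinitely many $K$.
Take $X=\pm1/2$ and $n$ even, so that $B=1$ and $W(z)/z=1+\coth z$. Here $z(w)$ is odd, and
(\ref{eq:res}) gives $|\ell_k|=(2k-1)!!\,\bigl|[w^{2k}]z'(w)\bigr|$. The solution of
$\cosh z=e^{w^2/2}$ is not entire, since $z'\sinh z=we^{w^2/2}$ would fail at $w^2=2\pi i$.
So for some $c>0$ we have $|\ell_k|\ge c^k\Gamma(k+\frac12)$ infinitely often. Letting $n\to\infty$ shows that
any valid $c_{2k+1}$ is at least $|\ell_k|/\sqrt{2\pi}$. For small $K$, however, our $c_K$ is
generous, as Theorem~\ref{thm:one} shows at the mean.
\item We do not claim that Theorem~\ref{thm:CF} beats the CF bounds of \cite{Benedicks} and
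\cite{BGGH} for every variable. Any of them may be used in $J_n$.
\item We do not know whether the bound $8D^2$ has the right order. For dice of span greater
than $1$ with $L_0=0$, (\ref{eq:crit2}) gives an explicit threshold, but we have not
determined its worst-case order.
\end{enumerate}

\end{document}
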